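# A SQUARE-ROOT LAW FOR NORMALIZATION IN QUANTUM NEURAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constructive quantum neural networks typically output a target divided by a normalization $\Lambda$. Recovering the target takes about $\Lambda^2$ runs by sampling, or $\Lambda$ runs by amplitude estimation. We show that the worst-case price in signal queries is $\sqrt\Lambda$. Consider bounded functions of $d$ variables with local degree $p$, represented by circuits that encode each variable in one stage. This class contains spectral formula networks, sums of products, and Fourier sums. Its fixed-error query complexity is $\widetilde\Theta\big(pd\sqrt{\min\{\Lambda,d\}}\big)$. The upper bound lets many parallel runs share their queries. The lower bound holds against every quantum circuit, even one that selects variables in superposition. For arbitrary bounded functions of degree $p$ in each variable, exact representation with normalization two costs $\Theta(pd^{3/2})$ queries. Compositional structure removes almost all of this overhead: hierarchical rank $d^{o(1)}$ guarantees $pd^{1+o(1)}$ queries whatever the normalization, and no larger growth of the rank does.

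## 1 INTRODUCTION

The spectrum of a quantum neural network is limited by how often it encodes its input (Schuld et al., 2021). In one variable this is the only limit, since quantum signal processing (QSP) realizes every bounded polynomial of degree $p$ with $O(p)$ queries (Gilyén et al., 2019). In $d$ variables, $O(pd)$ queries still reach all the required frequencies, but the circuit generally outputs $f/\Lambda$. Cancellation can make $\Lambda$ large even when $|f|\le1$. The quantum spectral formula networks (QSFN) of Anonymous (2027) make this cost explicit. They compile a sum of products with $\Lambda$ comparable to the absolute sum of its weights, and then spend $O(\Lambda^2/\epsilon^2)$ shots or $O(\Lambda/\epsilon)$ coherent runs on the readout. Their query optimality is proved for the exact evaluation of one family with $\Lambda=1$. The general question is left open: how many queries does normalization really cost, and when does compositional structure avoid that cost?

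Our approach uses the fact that a signal gate depends on a single number. We run about $\Lambda$ copies of a circuit in parallel, each contributing a phase of about $f/\Lambda$. Because $f$ is bounded, the copies can be arranged so that their total frequency in each variable has a small mean. Only its fluctuation, of order $p\sqrt\Lambda$, has to be paid for with queries.

We then prove that this is optimal up to logarithms, for every $\Lambda$. The overhead stops growing at $\sqrt d$, where estimating the inputs separately becomes as good as any coherent circuit. Low-rank functions with the same degrees have almost no overhead. Structure therefore determines query cost in a sense that holds against all quantum circuits.

### 1.1 Related Work

SAQNN compiles global spectral sums (Tang et al., 2026), and the QSFN separations are proved against such sums. Jing et al. (2026) match the degree in every variable, with normalization given by a coefficient norm. Low (2026) develops multivariate QSP for general matrix inputs. Issel (2025) tracks the normalization incurred when tensor networks are compiled into block-encodings.

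The closest result is that of Wang et al. (2026), who work with commuting block-encoded inputs. They show that total degree $D$ costs $\Theta(dD)$ queries for exact synthesis at normalization two. For degree $p$ in each variable, their bounds leave a gap between $pd$ and $pd^2$, and at fixed error their lower bound has the order of the degree. Their proof combines averaging over roots of unity with the sum-of-squares bounds of Grigoriev (2001) and Schoenebeck (2008). We use this averaging idea with a higher-dimensional lattice, which gains a factor of up to $\sqrt d$. Ambainis & Belovs (2023) separate total degree from query complexity using a random overconstrained system of equations. Their inputs are discrete and can be read in full with one query per variable.

Superreplication simulates nearly $K^2$ parallel phase gates from $K$ calls on typical states (Dür et al., 2015; Chiribella et al., 2015). It is the idea behind our Lemma 1. The new step is to arrange a whole computation so that compression is valid on every input. Estimating parameters coarsely and then linearizing is known from sensor networks, in the limit of high precision (Qian et al., 2019). We apply it recursively at fixed error.

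### 1.2 Contributions

Our results are:

- A compiler that removes normalization $\Lambda$ with query overhead $\widetilde O(\sqrt\Lambda)$, quadratically less than amplitude estimation (Theorem 2).
- A fixed-error lower bound against all circuits (Theorem 3), which gives the law $\widetilde\Theta(pd\sqrt{\min\{\Lambda,d\}})$ (Theorem 5).
- The sharp cost $\Theta(pd^{3/2})$ of exact universal representation (Theorem 4).
- A nearly optimal compiler for bounded targets of low hierarchical rank, and the threshold at which such a guarantee fails (Theorem 6).

## 2 BOUNDED APPROXIMATION TASKS

**Resource accounting.** Inputs are phases $\boldsymbol x\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$. Polynomial targets are covered by substituting $\cos x_j$. A *local query* applies $\mathrm{diag}(1,e^{\pm ix_j})$ to one qubit. Up to a factor of two, this is the controlled signal gate $e^{ix_jZ}$ of the QSFN model. A circuit is a fixed sequence of queries and arbitrary input-independent gates. It makes $T_j$ queries to $x_j$, and $Q_{\rm sig}=\sum_jT_j$.

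A *multiplexed query* maps $|j,\sigma\rangle$ to $e^{i\sigma x_j}|j,\sigma\rangle$ for $\sigma\in\{0,\pm1\}$. All our upper bounds use local queries. All our lower bounds allow multiplexed queries.

**Approximation task.** For $f:\mathbb T^d\to[-1,1]$, let $Q_\epsilon(f)$ be the least $Q_{\rm sig}$ of a circuit whose output qubit satisfies
$$|\langle Z\rangle_{\boldsymbol x}-f(\boldsymbol x)|\le\epsilon\qquad\text{for all }\boldsymbol x. \tag{1}$$
The output is not rescaled, so no cost is hidden in the shots. An estimate of $f(\boldsymbol x)$ that is within $\epsilon/3$ with probability $1-\epsilon/3$ gives such a circuit: clip it to $[-1,1]$ and load it into a qubit.

**One-pass representations.** A *one-pass representation* with normalization $\Lambda\ge1$ and degrees $p_j\ge1$ is an identity
$$f(\boldsymbol x)=\Lambda\langle\psi|U(\boldsymbol x)^\dagger MU(\boldsymbol x)|\psi\rangle,\qquad U(\boldsymbol x)=U_d(x_d)\cdots U_1(x_1). \tag{2}$$
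Here $\psi$ is a unit vector, $M$ is Hermitian with $\|M\|\le1$, and $U_j$ is a unitary-valued trigonometric polynomial of degree at most $p_j$. The $U_j$ may act on the whole register and need not commute. Let $\mathcal C(d,p,\Lambda)$ be the set of functions with $\|f\|_\infty\le1$ that have such a representation with all $p_j=p$.

Every compiled QSFN has this form with $p_j=T_j$. Its leaves act on disjoint registers and can be grouped by variable, and its composition gates can be absorbed into $M$. So does every sum of products
$$f(\boldsymbol x)=\operatorname{Re}\sum_r a_r\prod_{j=1}^d g_{rj}(x_j),\qquad |g_{rj}|\le1,\quad \deg g_{rj}\le p, \tag{3}$$
with $p_j=p$ and any $\Lambda\ge\sum_r|a_r|$. To see this, complete each $g_{rj}$ to a $2\times2$ unitary by the Fejér–Riesz theorem, control on $r$, and apply a Hadamard test. The factors may be complex, so Fourier sums are included.

**Hierarchical rank.** For $S\subseteq[d]$, let $V_S$ be the span of the slices $\boldsymbol x_S\mapsto f(\boldsymbol x_S,\boldsymbol x_{S^c})$. The function has *hierarchical rank* at most $R$ if some binary tree with leaf set $[d]$ satisfies $\dim V_S\le R$ for the leaf set $S$ of every node (Grasedyck et al., 2013). A sum of $R$ real products has rank at most $R$. A binary QSFN with one leaf per variable has rank at most two, whatever its scales.

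## 3 THE QUERY COST OF NORMALIZATION

### 3.1 Sharing queries between parallel runs

Let $G$ be a unitary-valued trigonometric polynomial in one variable. Define its *drift* at a point $s$ and a unit vector $v$ to be $|\langle v,G(s)^\dagger G'(s)v\rangle|$.

**Lemma 1 (Compression at small drift).** *Let $G$ have degree at most $p\ge1$, and let $n\ge1$, $\gamma\ge0$ and $0<\delta<1/2$. There is a circuit with $O\big(n\gamma+p\sqrt{n\log(1/\delta)}\big)$ queries that maps $v^{\otimes n}|0\rangle$ to within $\delta$ of $(G(s)v)^{\otimes n}|0\rangle$, for every pair $(s,v)$ with drift at most $\gamma$.*

The circuit does not depend on $v$, so $v$ may depend on the unknown input. We apply the lemma to a quantum walk built from a real form of (2). The walk stays in a plane on which every drift is controlled by a derivative of $f/\Lambda$.

**Theorem 2 (Square-root removal of normalization).** *Let $f$ have a representation (2), and put $L_j=\|\partial_jf\|_\infty$. Let $t\ge1$, $0<\delta<1/2$ and $\lambda=\log(d\Lambda t/\delta)$. There is a circuit that maps $|0\rangle$ to within $\delta$ of $e^{itf(\boldsymbol x)}|0\rangle$ for every $\boldsymbol x$, with*
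$$T_j=O\Big(\lambda\big(tL_j+p_j\sqrt{\Lambda t\lambda}\big)\Big). \tag{4}$$
*If $\|f\|_\infty\le1$, then $f(\boldsymbol x)$ can be estimated within $\epsilon$, with probability $1-\epsilon$, using*
$$T_j=\widetilde O\Big(p_j\big(1/\epsilon+\sqrt{\Lambda/\epsilon}\big)\Big). \tag{5}$$

The tilde hides powers of $\log(d\Lambda/\epsilon)$. Appendix B proves both results. They do not conflict with the black-box optimality of amplitude estimation, because the compiler rebuilds the circuit from its signal gates.

### 3.2 A fixed-error lower bound

Counting frequencies, as in the polynomial method (Beals et al., 2001), cannot prove more than order $pd$ for the targets considered here. The next theorem passes that barrier by a polynomial factor.

**Theorem 3 (Hard bounded Fourier sums).** *There are absolute constants $c,n_0>0$ with the following property. For all integers $p\ge1$ and $n_0\le n\le cd/\log d$, there is a trigonometric polynomial $f:\mathbb T^d\to[-1,1]$ such that:*

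1. *it has degree at most $p$ in each variable;*
2. *its Fourier coefficients have absolute sum at most $10n$;*
3. *its hierarchical rank is $O(n^3\log n)$;*
4. *every circuit satisfying (1) with $\epsilon=1/100$ makes at least $c\,pd\sqrt n$ queries.*

The target is a random parity polynomial evaluated on cosines of signed sums of the inputs. Averaging turns any circuit for it into a sum-of-squares certificate on a Boolean cube. We show that no certificate of low degree gives even a constant-error approximation (Appendix C).

### 3.3 Saturation and the square-root law

Without any representation, the overhead is still at most $\sqrt d$. For exact representation this is sharp up to a constant.

**Theorem 4 (Exact universal cost).** *Over trigonometric polynomials $f:\mathbb T^d\to[-1,1]$ of degree at most $p$ in each variable,*
$$\max_f Q_0(f/2)=\Theta(pd^{3/2}).$$

Appendix D gives the proof. The three theorems combine into our main result.

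**Theorem 5 (Square-root law).** *Fix $0<\epsilon\le1/100$. For all $d\ge2$, $p\ge1$ and $\Lambda\ge1$,*
$$\Omega\Big(pd\sqrt{\min\{\Lambda,\ d/\log d\}}\Big)\ \le\ \max_{f\in\mathcal C(d,p,\Lambda)}Q_\epsilon(f)\ \le\ O\Big(pd\sqrt{\min\{\Lambda\log^3d,\ d\}}\Big). \tag{6}$$

For the upper bound, use (4) at constant $t$ when $\Lambda\le d$. For any $\Lambda$, one can instead sample the circuit of Theorem 4 a constant number of times, since members of $\mathcal C$ have degree at most $2p$ in each variable.

For the lower bound, take $n=\lfloor\min\{\Lambda/10,cd/\log d\}\rfloor$ in Theorem 3. If $n<n_0$, take $f=\cos(p\sum_jx_j)$. On the diagonal $\boldsymbol x=(s,\dots,s)$, the output of a $T$-query circuit has degree at most $2T$. If $2T<pd$, it is orthogonal to $\cos(pds)$ and has error at least $1/2$.

The dependence on precision in (5) is also optimal, up to logarithms, when $\epsilon\le1/300$ and $\Lambda/\epsilon\le d$. Multiplying a hard member of $\mathcal C(d,p,\Lambda/(300\epsilon))$ by $300\epsilon$ forces the term $pd\sqrt{\Lambda/\epsilon}$. For $\cos(pds)$, the probability of a positive estimate changes by a constant over an interval of length $O(\epsilon/(pd))$. Bernstein's inequality then forces the term $pd/\epsilon$.

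### 3.4 Compositional structure removes the overhead

**Theorem 6 (Low-rank compiler).** *Fix $\epsilon>0$. Let $f:\mathbb T^d\to[-1,1]$ have degree at most $p_j\ge1$ in $x_j$ and hierarchical rank at most $R$, where $2\le R\le d$. Then (1) is achieved with*
$$T_j\le p_j\exp\Big(O\big(\sqrt{\log d\cdot\log(R\log d)}\big)\Big). \tag{7}$$
*Consequently, for fixed $\epsilon\le1/100$ and any $R=R(d)\ge2$, the worst-case cost over bounded targets of local degree $p$ and rank at most $R$ is $pd^{1+o(1)}$ if and only if $R=d^{o(1)}$.*

The weights of a formula for $f$ do not appear in (7). Only the final function has to be bounded. The compiler first estimates the values inside the tree and then passes only the small residuals coherently (Appendix E).

## 4 CONCLUSIONS

For bounded one-pass models, normalization $\Lambda$ costs a factor $\sqrt{\min\{\Lambda,d\}}$ in signal queries in the worst case, up to logarithms. Among functions with the same degrees, low-rank ones need $pd^{1+o(1)}$ queries, while some of polynomial rank need $pd^{3/2-o(1)}$.

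These statements concern queries and uniform error. We do not claim a reduction in input-independent gates. The hard targets are random Fourier sums, so the lower bound does not settle the subclass of (3) with real factors. It also remains open whether Theorem 2 extends to circuits that interleave their variables arbitrarily.

## A MATHEMATICAL SETTING AND STANDARD TOOLS

A unitary $W$ *encodes* $X$ if $(\langle0|\otimes I)W(|0\rangle\otimes I)=X$. Any circuit can be inverted or controlled at the same query cost. Intermediate measurements can be deferred, provided that their outcomes do not change the schedule of queries. The letters $c,C$ denote positive absolute constants. Other auxiliary notation is local to each appendix.

We use the following published results.

**(F1) Bernstein's inequalities.** A trigonometric polynomial $g$ of degree $p$, with values in a normed space, satisfies $\|g'\|_\infty\le p\|g\|_\infty$. A real polynomial of degree $n$ bounded by one on $[-1,1]$ has derivative at most $n/\sqrt{1-\beta^2}$ in modulus at $\beta$.

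**(F2) Generalized QSP** (Motlagh & Wiebe, 2024). Let $P$ be a Laurent polynomial of degree $s$ with $|P|\le1$ on the unit circle. Then $P(W)$ is encoded using one control qubit, gates on that qubit, and $O(s)$ controlled applications of $W^{\pm1}$.

**(F3) Block-encoding calculus** (Gilyén et al., 2019).

- (a) If $W$ encodes a real number $u$, then $O(|t|+\log(1/\delta))$ controlled calls to $W^{\pm1}$ map $|0\rangle$ to within $\delta$ of $e^{itu}|0\rangle$.
- (b) Write the eleventh Chebyshev polynomial as $\sum_ic_iy^{2i+1}$. If $W$ encodes $X$, then eleven calls to $W^{\pm1}$ encode $\sum_ic_iX(X^\dagger X)^i$.
- (c) If $W_1,\dots,W_k$ encode numbers, then any multilinear polynomial in these numbers with absolute coefficient sum at most one is encoded with one controlled call to each $W_i$.

**(F4) Euclidean embeddings by signs** (Schechtman, 1981). There are $c_0,C_0>0$ such that, whenever $q\ge C_0n$, some $H\in\{\pm1\}^{n\times q}$ satisfies $\|H^\top b\|_1\ge c_0q\|b\|_2$ for all $b\in\mathbb R^n$.

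**(F5) Random parity constraints** (Grigoriev, 2001; Schoenebeck, 2008). There is $\alpha>0$ for which the following holds with probability $1-o(1)$. Choose $108n$ uniformly random triples $S_e\subset[n]$ and signs $\sigma_e$. Then some linear functional $\widetilde{\mathbb E}$ on functions of $u\in\{\pm1\}^n$ satisfies $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}[\sigma_e\prod_{i\in S_e}u_i]=1$ for all $e$, and $\widetilde{\mathbb E}|a|^2\ge0$ whenever $\deg a\le\alpha n$. Only Theorem 4 uses this fact.

## B COMPRESSION AND COMPILER PROOFS

### B.1 Matrix-valued leaves

The following construction uses two nested Fourier windows, a device that also appears in Wang et al. (2026).

**Lemma 7.** *Let $A$ be a square-matrix-valued trigonometric polynomial of degree at most $K\ge1$ with $\|A(s)\|\le1$ for all $s$. Then $A(s)/2$ is encoded with $8K$ queries.*

*Proof.* On a register with basis $|1\rangle,\dots,|4K\rangle$, the gate $E=\sum_le^{ils}|l\rangle\langle l|$ costs $4K$ queries. The Toeplitz matrix $\mathsf T=\sum_{l,l'}|l'\rangle\langle l|\otimes\widehat A(l'-l)$ is a compression of multiplication by $A$. It is therefore a contraction, and an input-independent unitary encodes it. Let $w_1$ and $w_2$ be the uniform unit vectors on $\{K+1,\dots,2K\}$ and $\{1,\dots,4K\}$. Then
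$$\langle w_2|E\,\mathsf T\,E^\dagger|w_1\rangle=\frac1{2K}\sum_{l=K+1}^{2K}\sum_{l'=1}^{4K}\widehat A(l'-l)e^{i(l'-l)s}=\frac{A(s)}2.\qquad\square$$

### B.2 Proof of Lemma 1

**Growth in the complex plane.** Fix $(s,v)$ with drift at most $\gamma$. By (F1), $\|G^{(k)}(s)\|\le p^k$. For complex $z$,
$$\|(G(s)+zG'(s))v\|^2\le1+2\gamma|z|+p^2|z|^2.$$
If $p|z|\le1$, the remaining Taylor terms have total norm at most $p^2|z|^2$. If $p|z|>1$, then $\|G(s+z)\|\le e^{p|z|}\le e^{p^2|z|^2}$. In both cases,
$$\|G(s+z)v\|\le\exp(\gamma|z|+2p^2|z|^2).$$

Set
$$m=\lceil C\log(1/\delta)\rceil,\qquad r=\min\Big\{\frac m{2n\gamma},\ \frac1{2p}\sqrt{\frac mn}\Big\},\qquad \kappa=\frac{8em}r=O(n\gamma+p\sqrt{nm}).$$
The entire function $\Phi(z)=(G(s+z)v)^{\otimes n}$ has norm at most $e^m$ on $|z|\le r$ and norm one on the real line. Let $\Phi_m$ be its Taylor polynomial of degree $m-1$ at zero. For all real $\tau$,
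$$\|\Phi(\tau)-\Phi_m(\tau)\|\le3e^m(2|\tau|/r)^m. \tag{8}$$
Indeed, the $k$th Taylor coefficient has norm at most $e^mr^{-k}$ by Cauchy's estimate. For $|\tau|\le r/2$, sum the tail. For $|\tau|>r/2$, the left side is at most $1+e^m\sum_{k<m}2^{-k}(2|\tau|/r)^k$.

**A band-limited kernel.** With $\operatorname{sinc}y=(\sin y)/y$, define
$$V(\tau)=\frac{\cos\kappa\tau-\cos2\kappa\tau}{\pi\kappa\tau^2}\ \operatorname{sinc}^m\!\Big(\frac{\kappa\tau}{2m}\Big).$$
The first factor is the de la Vallée Poussin kernel. Its $L^1$ norm is at most three, and its Fourier transform equals one on $[-\kappa,\kappa]$ and vanishes outside $[-2\kappa,2\kappa]$. The second factor is the transform of a probability measure on $[-\kappa/2,\kappa/2]$.

Hence $\widehat V$ equals one near zero and vanishes outside $[-3\kappa,3\kappa]$. Also $\|V\|_1\le3$ and $\int|V(\tau)||\tau|^m\,d\tau\le3(2m/\kappa)^m$. It follows that $\int V\Phi_m=\Phi(0)$.

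The function
$$A(s)=\int_{\mathbb R}V(\tau)\,G(s+\tau)^{\otimes n}\,d\tau$$
is a trigonometric polynomial of degree at most $3\kappa$ and norm at most three. It does not depend on $v$. Write $\xi=v^{\otimes n}$ and $\zeta=(G(s)v)^{\otimes n}$. By (8),
$$\|A(s)\xi-\zeta\|\le9\Big(\frac{4em}{\kappa r}\Big)^m=9\cdot2^{-m}.$$
Since $G(G^\dagger)'=-G'G^\dagger$, the drift of $G^\dagger$ at $(s,G(s)v)$ equals that of $G$ at $(s,v)$. The same argument therefore gives $\|A(s)^\dagger\zeta-\xi\|\le9\cdot2^{-m}$.

**Restoring the amplitude.** Let $a=\sin(\pi/22)<1/6$. Lemma 7 encodes $X=aA(s)$ with $O(\kappa)$ queries. The two estimates above give $X(X^\dagger X)^i\xi=a^{2i+1}\zeta+O(2^{-m})$ for $i\le5$. The eleventh Chebyshev polynomial equals $-1$ at $a$. So (F3b), followed by a sign change, encodes an operator that sends $\xi$ to $\zeta+O(2^{-m})$. By unitarity, the full output is within $O(2^{-m/2})\le\delta$ of $\zeta|0\rangle$. $\square$

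### B.3 Proof of Theorem 2

**A real form.** Let $n=\lceil2\Lambda t\rceil$ and multiply $M$ by $\Lambda t/n\le1/2$. Add a qubit and replace the result by the involution
$$\begin{pmatrix}M&\sqrt{I-M^2}\\ \sqrt{I-M^2}&-M\end{pmatrix}.$$
Then write all vectors and matrices in real and imaginary coordinates. These steps preserve the degrees. We may thus assume that $\psi$ is real, that each $U_j$ is real orthogonal, that $M$ is a real symmetric involution, and that
$$B=U^\top MU,\qquad u=\langle\psi,B\psi\rangle=tf/n,\qquad|u|\le1/2.$$

**One copy.** We use qubitization (Low & Chuang, 2019). Put $\chi=B\psi$, $R_\psi=2\psi\psi^\top-I$ and $\mathcal P=\operatorname{span}_{\mathbb C}\{\psi,\chi\}$. Both $B$ and $R_\psi$ preserve $\mathcal P$. On this plane, $R_\psi B$ has eigenvalues $e^{\pm i\theta}$ with $\cos\theta=u$.

Apply (F2) to a slightly rescaled Taylor truncation of $e^{i\cos\theta}$. This gives a circuit $\mathcal V$ with $O(\lambda)$ controlled calls to $B$ that maps $|0\rangle\psi$ to within $\delta/(2n)$ of $e^{iu}|0\rangle\psi$. Before each call, its state lies in $\mathbb C^2\otimes\mathcal P$.

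**Every drift is small.** Expand each controlled $B$ into controlled gates $U_1,\dots,U_d,M,U_d^\top,\dots,U_1^\top$. When the controlled $U_j$ is applied, the component on which it acts is $U_{j-1}\cdots U_1w$, for some $w=\alpha\psi+\beta\chi$ with $\|w\|\le1$. The drift is therefore $|\langle w,\Omega w\rangle|$, where $\Omega=U^\top\partial_jU$.

The matrix $\Omega$ is real and antisymmetric, so $\langle\psi,\Omega\psi\rangle=\langle\chi,\Omega\chi\rangle=0$. Moreover,
$$\langle\chi,\Omega\psi\rangle=\psi^\top U^\top M(\partial_jU)\psi=\tfrac12\partial_ju.$$
Since $|u|\le1/2$, we have $1\ge\|w\|^2\ge|\alpha|^2+|\beta|^2-|\alpha\beta|\ge|\alpha\beta|$. Hence
$$|\langle w,\Omega w\rangle|=\tfrac12|\alpha\bar\beta-\bar\alpha\beta|\,|\partial_ju|\le tL_j/n. \tag{9}$$
The controlled $U_j^\top$ has output component $U_{j-1}\cdots U_1Bw$, and $Bw\in\mathcal P$. Its drift equals that of its inverse at the output, so (9) bounds it too.

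**Many copies.** The circuit $\mathcal V^{\otimes n}$ produces the phase $e^{inu}=e^{itf}$ with error $\delta/2$. It depends on $x_j$ through $O(\lambda)$ layers of the form $G(x_j)^{\otimes n}$. Each acts on a tensor power with drift at most $tL_j/n$.

Replace each layer by the circuit of Lemma 1, with fresh ancillas and error $c\delta/(d\lambda)$. All circuits are unitary, so the errors on the ideal intermediate states add. Each layer costs $O(tL_j+p_j\sqrt{n\lambda})$ queries. Preparing and unpreparing $\psi^{\otimes n}$ needs none. This proves (4).

If $\|f\|_\infty\le1$, then $L_j\le2p_j$ by (F1). Phase estimation with $t=1,2,4,\dots,O(1/\epsilon)$, followed by the median of $O(\log(1/\epsilon))$ repetitions, gives (5). $\square$

## C HARD FAMILY AND FIXED-ERROR LOWER BOUND

### C.1 From circuits to Boolean certificates

Split the inputs into $k$ blocks $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(k)}$ of size $q=\lfloor d/k\rfloor\ge C_0n$, leaving any remainder unused. With $H$ from (F4), define
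$$\boldsymbol y:\mathbb T^d\to\mathbb T^{kn},\qquad\boldsymbol y^{(i)}=pH\boldsymbol x^{(i)}.$$
This homomorphism is surjective because $H$ has rank $n$.

For $u\in\{\pm1\}^{kn}$, the set $\{\boldsymbol x:\cos\boldsymbol y(\boldsymbol x)=u\}$ is a coset of its kernel. Let $\overline P(u)$ be the Haar average of a function $P$ over that coset. Call a function on the cube *$D$-SOS* if it is a sum of squared moduli of polynomials of degree at most $D$.

**Lemma 8 (Transfer).** *If $P$ is the acceptance probability of a circuit with $T$ multiplexed queries, then $\overline P$ and $1-\overline P$ are $D$-SOS for $D=2T\sqrt n/(c_0pq)$.*

*Proof.* Every amplitude $a(\boldsymbol x)$ has frequencies of $\ell_1$ norm at most $T$, and both $P$ and $1-P$ are sums of terms $|a|^2$. The characters that are trivial on the kernel of $\boldsymbol y$ form the lattice
$$\mathcal L=\{(pH^\top b^{(1)},\dots,pH^\top b^{(k)},0):b\in\mathbb Z^{kn}\}.$$
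Averaging $|a|^2$ removes all cross terms between different cosets of $\mathcal L$. Within each coset, factor out one frequency that occurs in $a$. The remaining frequencies lie in $\mathcal L$ and have norm at most $2T$, so their labels $b$ satisfy
$$2T\ge c_0pq\sum_i\|b^{(i)}\|_2\ge c_0pq\,\|b\|_1/\sqrt n.$$
On the averaging set, the character with label $b$ equals $\prod_lu_l^{b_l}$. This is a monomial of degree at most $\|b\|_1\le D$. $\square$

### C.2 A random parity polynomial

Let $n$ be large and set
$$k=\lceil80\log_2n\rceil,\qquad m=kn,\qquad N=400n^2m,\qquad\beta=\frac1{100n},\qquad D=\frac m{40}.$$
View $[m]$ as $k$ groups of size $n$. Choose independent sets $S_1,\dots,S_N$, each containing one independent uniform element of every group, and independent uniform signs $\sigma_e$. Writing $u^S=\prod_{l\in S}u_l$, put
$$h(u)=\frac1{2\sqrt{Nm}}\sum_{e=1}^N\sigma_eu^{S_e}.$$
The absolute sum of its coefficients is at most $10n$.

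For $w\subseteq[N]$, let $S_w$ be the symmetric difference of the sets $S_e$ with $e\in w$, and let $\sigma_w=\prod_{e\in w}\sigma_e$. Define the remainder
$$\mathcal R(u)=\sum_{|w|>n,\ |S_w|\le2D}\beta^{|w|}\sigma_wu^{S_w}.$$

**Lemma 9.** *For large $n$, some choice of the sets and signs satisfies:*

1. *$|h|\le1$ on $\{\pm1\}^m$;*
2. *$|S_w|>k\min\{|w|,n\}/20$ whenever $1\le|w|\le2n$;*
3. *$\|\mathcal R\|_2\le1$ under the uniform measure.*

*Proof.* By Hoeffding's inequality, (1) fails with probability at most $2^{m+1}e^{-2m}$.

Fix a group, and let $X_s$ count its elements that are drawn an odd number of times in $s$ draws. Then
$$\mathbb E[2^{-X_{s+1}}\mid X_s]=2^{-X_s}\Big(\frac12+\frac{3X_s}{2n}\Big)\le\frac78\,2^{-X_s}+2^{1-n/4},$$
by treating $X_s\le n/4$ and $X_s>n/4$ separately. For $s\ge1$ and large $n$, this gives
$$\mathbb E\,2^{-X_s}\le(7/8)^s+16\cdot2^{-n/4}\le0.9^{\min\{s,n\}}.$$
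The groups are independent and $0.9<2^{-0.15}$. With $s'=\min\{|w|,n\}$, Markov's inequality yields
$$\Pr\big[|S_w|\le ks'/20\big]\le2^{-ks'/10}. \tag{10}$$

For large $n$ we have $N\le n^4/10$. Thus (2) fails with probability at most $\sum_{s\ge1}N^s2^{-ks/20}\le1/9$.

Finally, the signs $\sigma_w$ are orthonormal random variables and $\beta^2N=m/25$. By (10),
$$\mathbb E\|\mathcal R\|_2^2=\sum_{|w|>n}\beta^{2|w|}\Pr\big[|S_w|\le m/20\big]\le e^{m/25}\,2^{-m/10}=o(1).$$
So (3) fails with probability $o(1)$. $\square$

Fix such a choice. Property (2) has two consequences. Distinct sets $w$ of size at most $n$ have distinct $S_w$. Also, $|w|\le2n$ and $|S_w|\le2D$ together imply $|w|\le n$.

### C.3 No low-degree certificate approximates the target

**Lemma 10.** *If $P$ and $1-P$ are $D$-SOS on $\{\pm1\}^m$, then $\|2P-1-h\|_\infty\ge1/50$.*

*Proof.* For a polynomial $F=\sum_S\widehat F(S)u^S$ of degree at most $2D$, define
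$$\widetilde F(v)=\sum_{|w|\le n}\sigma_w\widehat F(S_w)v^w\quad(v\in[-1,1]^N),\qquad\pi_F(b)=\widetilde F(b,\dots,b).$$
By distinctness, $\widetilde1=1$, $\pi_h(0)=0$ and $\pi_h(\beta)=N\beta/(2\sqrt{Nm})=1/10$.

*Certificates vary slowly in $b$.* We use the equivalence-class argument of Grigoriev and Schoenebeck. For sets of size at most $D$, write $S\sim S'$ if $S\triangle S'=S_w$ for some $|w|\le n$. This $w$ is unique. If $w$ links $S$ to $S'$ and $w'$ links $S'$ to $S''$, then $|w\triangle w'|\le2n$ and $|S_{w\triangle w'}|\le2D$. So $|w\triangle w'|\le n$, and $\sim$ is an equivalence relation.

Let $w(S)$ link $S$ to a fixed representative of its class. Then $w(S)\triangle w(S')$ links equivalent sets $S$ and $S'$. For $\deg a\le D$ and $v\in\{\pm1\}^N$, it follows that
$$\widetilde{|a|^2}(v)=\sum_{\text{classes }\mathcal K}\Big|\sum_{S\in\mathcal K}\widehat a(S)\,\sigma_{w(S)}v^{w(S)}\Big|^2\ge0.$$

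Put $F=2P-1$. Both $1+F$ and $1-F$ are $D$-SOS, so $|\widetilde F|\le1$ at the vertices of $[-1,1]^N$. Multilinearity extends this bound to the whole cube. Thus $\pi_F$ has degree at most $n$ and is bounded by one on $[-1,1]$. By (F1),
$$|\pi_F(\beta)-\pi_F(0)|\le2n\beta=1/50. \tag{11}$$

*Uniformly small functions have small $\pi$.* Consider the Riesz product
$$\rho(u)=\prod_e(1+\beta\sigma_eu^{S_e})\ge0.$$
Truncating a planted density in this way follows the idea of pseudo-calibration (Barak et al., 2019). Expanding the product gives, for every real $\Delta$ of degree at most $2D$,
$$\mathbb E_u[\rho\Delta]=\pi_\Delta(\beta)+\mathbb E_u[\mathcal R\Delta].$$
Taking $\Delta=1$ shows that $\mathbb E\rho\le2$. Hence $|\pi_\Delta(\beta)|\le3\|\Delta\|_\infty$. Also $|\pi_\Delta(0)|=|\mathbb E\Delta|\le\|\Delta\|_\infty$.

Apply these bounds to $\Delta=h-F$. Together with (11), they give $1/10\le1/50+4\|h-F\|_\infty$. $\square$

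### C.4 Proof of Theorem 3

For small $c$, the condition $n\le cd/\log d$ ensures $q\ge C_0n$. Define
$$f(\boldsymbol x)=h(\cos\boldsymbol y(\boldsymbol x)).$$
Since $h$ is multilinear, $|f|\le1$. Each monomial becomes a product of one cosine from each block. That product has degree at most $p$ in every variable and absolute Fourier sum one. This proves claims 1 and 2.

For claim 3, treat the unused variables as one more block. Choose a tree whose node sets are unions of blocks or subsets of one block. In the first case $\dim V_S\le N$, since each term factors. In the second, the slices are spanned by the sines and cosines of $n$ linear forms, so $\dim V_S\le2n$.

For claim 4, write $\langle Z\rangle=2P-1$. The function $f$ equals $h(u)$ on the coset used to define $\overline P(u)$, so $\|2\overline P-1-h\|_\infty\le1/100$. Lemmas 8 and 10 force $2T\sqrt n/(c_0pq)>kn/40$. Since $qk\ge d/2$, we obtain $T>c_0\,pd\sqrt n/160$. $\square$

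## D EXACT UNIVERSAL REPRESENTATION

**Upper bound.** We combine the sine window of Bužek et al. (1999) with kernel inversion, as used by Bach & Rudi (2023) and Wang et al. (2026). Let $K=\lceil6p\sqrt d\rceil$, and let $w\in\mathbb R^K$ be the unit vector with $w_l\propto\sin(\pi l/(K+1))$. Then $J(\tau)=|\sum_lw_le^{il\tau}|^2$ is an even probability density for the normalized measure on $[-\pi,\pi]$, and
$$\int\tau^2J\le\frac{\pi^2}2\int(1-\cos\tau)J=\frac{\pi^2}2\Big(1-\cos\frac\pi{K+1}\Big)\le\frac{25}{K^2}.$$

Let $\mathcal J_j$ be convolution with $J$ in $x_j$. It acts on the real polynomials of degree at most $p$ in each variable, equipped with the uniform norm. Taylor's theorem and (F1) give $\|I-\mathcal J_j\|\le25p^2/(2K^2)\le1/(2d)$. Hence $f=\mathcal J_1\cdots\mathcal J_d\,\varphi$ for a polynomial $\varphi$ in the same space with
$$\|\varphi\|_\infty\le\big(1-1/(2d)\big)^{-d}\le2.$$

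For each $j$, prepare $\sum_lw_le^{ilx_j}|l\rangle$ with $K$ queries and measure in the Fourier basis of size $K'=K+p+1$. The outcome $y_j\in(2\pi/K')\mathbb Z$ has probability $J(x_j-y_j)/K'$. Output a sign with mean $\varphi(\boldsymbol y)/2$. The grid integrates polynomials of degree below $K'$ exactly, so the expectation is $f(\boldsymbol x)/2$.

**Lower bound.** For bounded $d$, use $\cos(p\sum_jx_j)$. Otherwise take $k=3$ and $n=\lfloor q/C_0\rfloor$ in Appendix C.1. Choose $N=108n$ triples $(a_e,b_e,c_e)$ and signs as in (F5), and set
$$h=\frac3N\sum_e\sigma_eu^{(1)}_{a_e}u^{(2)}_{b_e}u^{(3)}_{c_e},\qquad f=h(\cos\boldsymbol y).$$
By Hoeffding's inequality and a union bound, $|h|\le6\sqrt{3n/N}=1$ with probability $1-o(1)$. Fix a choice for which this and (F5) both hold.

If a $T$-query circuit outputs $f/2$ exactly, Lemma 8 makes $1-h/2$ a $D$-SOS function with $D=2T\sqrt n/(c_0pq)$. This remains true after identifying the three groups of variables. But then $\widetilde{\mathbb E}[1-h/2]=-1/2$, so $D>\alpha n$. Thus $T=\Omega(pd^{3/2})$, which proves Theorem 4. $\square$

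## E THE LOW-RANK COMPILER

We may assume that $f\ne0$. By Theorem 4, we may also assume that $d$ is large. Set
$$\kappa=\log(R\log d),\quad h=\big\lceil\sqrt{\kappa\log d}\,\big\rceil,\quad m=4^h,\quad r=R^2,\quad\eta=\frac1{32m^2r^2},\quad\lambda=C_1\log d,$$
where $C_1$ is a sufficiently large constant.

### E.1 A shallow tree with bounded coordinates

We first rebalance in the manner of Brent (1974). Write $S_u$ for the leaf set of a node $u$. A *piece* is a set $S_u$, or a set $S_u\setminus S_w$ with $w$ below $u$. Every piece has $\dim V_S\le r$: in the second case, expand $f$ in bases of $V_{S_w}$ and $V_{[d]\setminus S_u}$, each of dimension at most $R$.

A piece of size $s\ge2$ splits into at most four pieces of size at most $2s/3$. For $S_u$, remove a subtree with between $s/3$ and $2s/3$ leaves. For $S_u\setminus S_w$, list the subtrees hanging from the path between $u$ and $w$, and choose the median one by leaf count. The parts above and below it are empty or are pieces of size at most $s/2$. The median subtree is a singleton or splits in two as before.

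Performing $h$ rounds of splitting per level gives a tree of pieces with singleton leaves, fan-in at most $m$, and depth $L=O(\sqrt{\log d/\kappa})$.

For each non-root node $S$, choose $\dim V_S$ points $\xi_{S,a}$ that maximize the absolute evaluation determinant of a basis of $V_S$. By Cramer's rule, the associated Lagrange basis satisfies $|z_{S,a}|\le1$. Call these functions the *coordinates* of $S$. The root has the single coordinate $f$.

Let $z$ be a coordinate of a node with children $S_1,\dots,S_l$. Its slices in $\boldsymbol x_{S_i}$ lie in $V_{S_i}$. Interpolating one child at a time gives
$$z=\sum_{a_1,\dots,a_l}z(\xi_{S_1,a_1},\dots,\xi_{S_l,a_l})\prod_{i=1}^lz_{S_i,a_i}=:G(y),$$
where $y=(y_b)$ lists the at most $mr$ coordinates of the children.

At the true value of $y$, every nonzero mixed partial derivative of $G$ is a value of $z$ with some blocks replaced by interpolation points. It therefore has modulus at most one. By Taylor expansion, all mixed partial derivatives have modulus at most $(1+r\eta)^m\le2$ at any $\hat y$ with $\|\hat y-y\|_\infty\le\eta$.

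### E.2 Passing residuals up the tree

Working upward, we construct two objects for each coordinate $z$. The first is a classical estimate $\hat z$ with $|z-\hat z|\le\eta$. The second is a circuit $E_z$ that encodes the residual
$$s_z=(z-\hat z)/(4\eta)\in[-1/4,1/4].$$
Each estimate is measured once and then reused.

Suppose that the children have exact circuits $E_b$ for their residuals $s_b$. Expanding at $\hat y$ gives
$$\frac{z-G(\hat y)}{2\eta}=\sum_b2\,\partial_bG(\hat y)\,s_b+\mathcal N(s). \tag{12}$$
Here $\mathcal N$ is multilinear, and the absolute sum of its coefficients is at most $\eta^{-1}\sum_{i\ge2}(4\eta mr)^i\le1$. We proceed in three steps.

1. *Estimate.* By (F3c), we can encode the right side of (12) divided by $4mr+1$. Then $O(m^2r^2\lambda)$ Hadamard tests estimate (12) within $1/4$, except with probability $e^{-\lambda}$. This yields $\hat z$ within $\eta/2$ of $z$.
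2. *Form a phase.* Apply (F3a) to each linear term of (12) and to $\mathcal N$, each with error $e^{-\lambda}$. Multiplying these phases and one known phase gives $e^{2is_z}$. This uses $O(\lambda)$ calls to each $E_b$.
3. *Recover the residual.* That phase and its inverse encode $\sin2s_z$, and $s_z=\frac12\arcsin(\sin2s_z)$. The Taylor coefficients of $\frac12\arcsin$ are nonnegative with sum $\pi/4$, and $|\sin2s_z|\le1/2$. Truncating at degree $O(\lambda)$ and applying (F3c) to that many copies gives $E_z$.

Thus $E_z$ calls each $E_b$ only $O(\lambda^2)$ times, independently of the fan-in.

At a leaf $\{j\}$, Lemma 7 encodes $z/2$ with $8p_j$ queries. Estimation uses it $O(\lambda/\eta^2)$ times, the phase uses it $O(1/\eta+\lambda)$ times, and step 3 is unchanged.

### E.3 Errors and resources

A unitary that encodes a number within $\delta$ of $s_z\in[-1/4,1/4]$ is within $O(\delta)$, in operator norm, of one that encodes $s_z$ exactly: rotate the image of $|0\rangle$ slightly. Let $\delta_\ell$ bound this distance at height $\ell$, given that the estimates so far are correct. Counting calls gives
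$$\delta_\ell\le Cmr\lambda^2(\delta_{\ell-1}+e^{-\lambda}),\qquad\delta_{-1}=0.$$
The resulting bias in any estimate of (12) is at most $(Cmr\lambda^2)^{L+3}e^{-\lambda}$, after enlarging $C$.

We have $L\log(Cmr\lambda^2)=O(\log C_1\cdot\log d)$. For large $C_1$, the bias is therefore below $1/4$, which keeps every estimate within $\eta$. All of the at most $2dr$ estimates are then correct with probability $1-o(1)$. At the root we obtain $f(\boldsymbol x)$ within $\eta=o(1)$.

The measurement outcomes change only input-independent gates, so the query schedule is fixed. A variable belongs to one child of each of its ancestors, and that child has at most $r$ coordinates. Consequently,
$$T_j\le p_j\,(mr\lambda)^{O(1)}(Cr\lambda^2)^L=p_j\exp\big(O(\sqrt{\kappa\log d})\big),$$
which is (7).

If $R=d^{o(1)}$, the total is $pd^{1+o(1)}$, and the rank-two function $\cos(p\sum_jx_j)$ needs $\Omega(pd)$ queries. Otherwise $R\ge d^a$ for some $0<a\le1$ and infinitely many $d$. For large such $d$, Theorem 3 with $n=\lfloor d^{a/4}\rfloor$ gives a target of rank at most $R$ that needs $\Omega(pd^{1+a/8})$ queries. This completes the proof of Theorem 6. $\square$
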